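# Closed-form Lyapunov analysis for first-order methods with iteration-dependent parameters

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study first-order methods whose parameters are semialgebraic functions of the iteration counter $k$, and Lyapunov functions from a fixed finite-dimensional ansatz whose coefficients are arbitrary sequences. We assume that the coefficients grow at most polynomially and that the Lyapunov functions are positive definite with an inverse polynomial margin. We prove that if such a sequence certifies the rate $\mathcal O(k^{-p})$, then, for each $\varepsilon>0$, the rate $\mathcal O(k^{-p+\varepsilon})$ is certified by coefficients that are Laurent polynomials in a root of $k$. For rational parameters, quadratic ansatzes and sufficiently large dimension, this yields a hierarchy of finite semidefinite programs that covers the infinite horizon and misses no such rate, up to $\varepsilon$. For data defined over $\mathbb Q$ and prescribed rational growth and margin exponents, the best certifiable exponent, when finite, is a computable algebraic number. The results hold for general semialgebraic systems, where the loss of $\varepsilon$ is unavoidable.

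**Keywords.** Performance estimation, first-order methods, Lyapunov functions, semidefinite programming, sublinear rates, transseries

## 1 Introduction

For a first-order method with fixed parameters, one Lyapunov inequality serves for all iterations. Upadhyaya, Banert, Taylor and Giselsson [21] showed that, under dimension and Slater conditions, a single semidefinite program decides whether a quadratic inequality of this kind exists. Their work builds on performance estimation [9, 18], integral quadratic constraints [15] and the Lyapunov search in [19].

Accelerated, anchored and diminishing-step methods have parameters that change with $k$. A Lyapunov proof is then an infinite sequence of functions, each coupled to the next. Semidefinite conditions for such sequences appear in [10, 14, 17] and are implemented in [22]. In practice, one solves these conditions over a finite horizon, guesses a formula for the coefficients and verifies it. Recent work organizes and assists this process [4, 16, 23]. It leaves open whether there is a formula to be found, and whether any finite computation determines the best rate that an ansatz can prove.

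We answer both questions at the level of exponents. We consider methods with semialgebraic parameters and Lyapunov sequences with polynomial upper and lower bounds (condition C3 below). Nothing else is assumed about how the coefficients depend on $k$.

1. **Closed forms suffice.** Each such sequence can be replaced by a Laurent polynomial in $k^{1/q}$, at an arbitrarily small cost in the exponents (Theorem 2).
2. **The search is complete.** For rational parameters, quadratic ansatzes and large dimension, a hierarchy of finite semidefinite programs finds such a closed form. No Slater condition is needed (Theorem 3).
3. **The best exponent is computable.** For data over $\mathbb Q$, the closure of the set of certifiable exponents is semialgebraic on each bounded box, jointly with the parameters of the method, and a description of it can be computed (Theorem 4).

As in [21], tightness refers to the chosen ansatz. We do not claim that the certified exponent equals the worst-case exponent of the method.

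Polynomial solutions are known to suffice for strict matrix inequalities that depend on a parameter in a compact set [5]. Here the parameter is unbounded and consecutive values are coupled, so uniform approximation does not apply. For linear recurrences, closed-form asymptotics follow from the classical formal theory [20]. Our core result, Theorem 1, plays that role for convex difference inequalities. Its proof borrows the idea of recording growth orders in a lattice from the theory of linear differential equations [11]. It also needs a statement that exponents do not accumulate, in the spirit of [12], which we derive from the model theory of transseries [2, 3, 13]. Passing from real to rational exponents has a precedent in the construction of invariants for linear systems [1].

Section 2 describes the problems and algorithms, and Section 3 reduces them to semialgebraic systems. Section 4 defines Lyapunov sequences. Section 5 contains the main results, Section 6 gives two examples, and Section 7 proves the core result. Section 8 concludes.

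### 1.1 Preliminaries

Let $\mathcal H$ be a real Hilbert space with norm $\|\cdot\|$. For $0\le\sigma<\beta\le+\infty$, the class $\mathcal F_{\sigma,\beta}$ consists of the proper, lower semicontinuous, $\sigma$-strongly convex functions on $\mathcal H$ that are $\beta$-smooth if $\beta<+\infty$. A real matrix $M$ acts on tuples of vectors as $M\otimes\mathrm{Id}$. In finite dimension, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball and $\mathcal C^*$ is the dual of a cone $\mathcal C$.

We use standard facts about semialgebraic sets [6]: quantifier elimination, transfer between real closed fields, semialgebraic choice, and convergent Puiseux expansions at $+\infty$ of semialgebraic functions of one variable. A family of sets indexed by $t$ is semialgebraic if its graph is.

## 2 Problem class and algorithm representation

### 2.1 Problem class

We minimize $\sum_{i=1}^m f_i$ over $\mathcal H$, where $f_i\in\mathcal F_{\sigma_i,\beta_i}$. We assume that there is a *solution*, meaning a pair $(y_\star,\mathbf u_\star)$ with $u_\star^{(i)}\in\partial f_i(y_\star)$ and $\sum_i u_\star^{(i)}=0$. We write $\hat{\mathbf u}_\star$ for the first $m-1$ components of $\mathbf u_\star$, and $\mathbf F_\star=(f_i(y_\star))_{i=1}^m$.

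### 2.2 Algorithm representation

A *clock* is a sequence $t_k\to+\infty$ with $t_{k+1}=\varphi(t_k)$, where $\varphi$ is semialgebraic and $\varphi(t)-t\to1$. Then $t_k/k\to1$. The main example is $t_k=k$. The choice $\varphi(t)=1+\sqrt{1+t^2}$ gives twice the usual parameter sequence of Nesterov's method and FISTA.

Following [21, 22], we consider algorithms of the form

$$
\begin{aligned}
\mathbf x_{k+1}&=(A(t_k)\otimes\mathrm{Id})\mathbf x_k+(B(t_k)\otimes\mathrm{Id})\mathbf u_k,\\
\mathbf y_k&=(C(t_k)\otimes\mathrm{Id})\mathbf x_k+(D(t_k)\otimes\mathrm{Id})\mathbf u_k,\\
u_k^{(i)}&\in\partial f_i(y_k^{(i)}),\qquad F_k^{(i)}=f_i(y_k^{(i)}),\qquad i=1,\dots,m,
\end{aligned}\tag{1}
$$

where $\mathbf x_k\in\mathcal H^n$, $\mathbf u_k,\mathbf y_k\in\mathcal H^m$ and $\mathbf F_k\in\mathbb R^m$.

**Assumption 1:** The matrices $A,B,C,D$ are semialgebraic in $t$. The matrix $D(t)$ is lower triangular with nonpositive diagonal, and $[D(t)]_{i,i}<0$ whenever $\beta_i=+\infty$.

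We impose this assumption throughout. It makes each $u_k^{(i)}$ the result of one gradient or proximal evaluation [21, Proposition 2].

## 3 Interpolation

By [18], finitely many triples $(y_j,F_j,u_j)$ satisfy $F_j=f(y_j)$ and $u_j\in\partial f(y_j)$ for some $f\in\mathcal F_{\sigma,\beta}$ if and only if, for all $i,j$,

$$
F_i\ge F_j+\langle u_j,y_i-y_j\rangle+\frac\sigma2\|y_i-y_j\|^2+\frac{\|u_i-u_j-\sigma(y_i-y_j)\|^2}{2(\beta-\sigma)}.\tag{2}
$$

The last term is omitted if $\beta=+\infty$.

To an iterate and a solution we associate the vector

$$
z=\big(\operatorname{Gram}(\mathbf x,\mathbf u,\hat{\mathbf u}_\star,y_\star),\ \mathbf F-\mathbf F_\star\big).
$$

The quadratic ansatz consists of the linear functions $\langle v,z\rangle$. Let $Z(t)$ be the set of all $z$ that are consistent with (1) at time $t$, for some problem, solution and state $\mathbf x$. Let $\Gamma(t)$ be the set of pairs $(z,z_+)$ produced by one step from time $t$, with the same problem and solution.

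By (2), $\Gamma(t)$ and $Z(t)$ are linear images of cones of the form

$$
\mathcal K_i(t)=\{(G,\chi): G\succeq0,\ \operatorname{tr}(M_{i,j}(t)G)+a_{i,j}^\top\chi\ge0\ \text{for each }j\},\qquad i=1,2,\tag{3}
$$

respectively, restricted to $\operatorname{rank}G\le\dim\mathcal H$. For $i=2$ we have $(G,\chi)=z$. For $i=1$, the matrix $G$ is the Gram matrix of the $n+3m$ vectors $(\mathbf x,\mathbf u,\mathbf u_+,\hat{\mathbf u}_\star,y_\star)$, and $\chi=(\mathbf F-\mathbf F_\star,\mathbf F_+-\mathbf F_\star)$. The vectors $a_{i,j}$ do not depend on $t$. Since (2) bounds differences of function values from both sides, $|\chi|$ is at most a power of $t$ times $\operatorname{tr}G$ for large $t$.

Most of our arguments use only the following structure.

**Definition 1** (Semialgebraic system): A *semialgebraic system* consists of a clock, semialgebraic families $Z(t)\subseteq\mathbb R^N$ and $\Gamma(t)\subseteq Z(t)\times Z(\varphi(t))$, and nonnegative semialgebraic functions $P(t,z)$ and $R(t,z)$ defined for $z\in Z(t)$.

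The functions $P$ and $R$ are the performance measures chosen by the user, such as the duality gap or a squared residual. Either may be zero. The definition also accommodates a fixed amount of history, repeated oracle calls and ansatzes of higher degree.

## 4 Lyapunov inequalities

**Definition 2** (Lyapunov sequence): Let $e=(a,b,p,s)\in\mathbb R^4$. A pair $(v,w)\in\mathbb R^N\times\mathbb R^N$ satisfies the *$e$-conditions at $t$* if

- **C1.** $\langle w,z_+\rangle\le\langle v,z\rangle-t^sR(t,z)$ for each $(z,z_+)\in\Gamma(t)$,
- **C2.** $\langle v,z\rangle\ge t^pP(t,z)$ for each $z\in Z(t)$,
- **C3.** $|v|\le t^a$, and $\langle v,z\rangle\ge t^{-b}|z|$ for each $z\in Z(t)$.

A sequence $(v_k)$ is an *$e$-Lyapunov sequence* if $(v_k,v_{k+1})$ satisfies the $e$-conditions at $t_k$ for all large $k$. We let $\mathcal E$ be the set of all $e$ for which such a sequence exists.

If $e\in\mathcal E$, then each trajectory satisfies

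$$
P(t_k,z_k)=\mathcal O(k^{-p})\qquad\text{and}\qquad\sum_{k\ge1}k^sR(t_k,z_k)<\infty .
$$

We write $e^\varepsilon=(a+\varepsilon,b+\varepsilon,p-\varepsilon,s-\varepsilon)$. By monotonicity, $e$ lies in the closure $\overline{\mathcal E}$ if and only if $e^\varepsilon\in\mathcal E$ for each $\varepsilon>0$.

A *closed form* is a function

$$
V(t)=\sum_{j=-J}^{J}c_j\,t^{j/q},\qquad c_j\in\mathbb R^N,\quad J,q\in\mathbb N.
$$

Familiar Lyapunov functions are often only semidefinite. The next result shows that the lower bound in C3 can then be added in many cases.

**Proposition 1:** Consider (1), and put $W=\|\mathbf u_\star\|^2+\|y_\star\|^2$. Suppose that there are $c\ge0$ and matrices $\tilde A_k$ such that, for all large $k$, all $j>k$ and each step from time $t_k$,

$$
|\tilde A_{j-1}\cdots\tilde A_k|\le t_j^c,\qquad\|\mathbf x_+-(\tilde A_k\otimes\mathrm{Id})\mathbf x\|^2\le t_k^c\,(P+R+W).
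$$

If $(v_k)$ satisfies C1, C2 and $|v_k|\le t_k^a$ for all large $k$, then for each $\varepsilon>0$ there is $b$ such that $(a,b,p-\varepsilon,s-\varepsilon)\in\mathcal E$.

*Proof.* For a large integer $J$, define

$$
Q_k(\mathbf x)=\Big(\prod_{j\ge k}(1+t_j^{-2})\Big)\sum_{j\ge k}t_j^{-2J}\|(\tilde A_{j-1}\cdots\tilde A_k\otimes\mathrm{Id})\mathbf x\|^2 .
$$

Then $t_k^{-2J}\|\mathbf x\|^2\le Q_k(\mathbf x)\le\mathcal O(t_k^{2c+1-2J})\|\mathbf x\|^2$. Young's inequality with weights $1+t_k^{-2}$ and $1+t_k^2$ gives

$$
Q_{k+1}(\mathbf x_+)\le Q_k(\mathbf x)+\mathcal O(t_k^{3c+3-2J})(P+R+W).
$$

Consider the function $t_k^{-\varepsilon/2}\langle v_k,z\rangle+t_k^{-J}W+Q_k(\mathbf x)$. In one step, its first two terms decrease by at least a positive constant times

$$
t_k^{s-\varepsilon/2}R+t_k^{p-1-\varepsilon/2}P+t_k^{-J-1}W.
$$

For large $J$, this gives C1 with exponent $s-\varepsilon$. Condition C2 with exponent $p-\varepsilon$ and the upper bound in C3 also hold.

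The new function is at least $t_k^{-2J}(\|\mathbf x\|^2+W)$. Gradient and proximal maps are Lipschitz continuous, so Assumption 1 bounds $\|\mathbf u\|^2$, and hence $|z|$, by a power of $t_k$ times $\|\mathbf x\|^2+W$. This gives the lower bound in C3. ∎

The hypothesis holds with $\tilde A_k=I$ if $P$ or $R$ is $\|\mathbf x_+-\mathbf x\|^2$. It holds with $\tilde A_k=A(t_k)$ if all $\beta_i$ are finite, the products of the $A(t_k)$ are polynomially bounded, and $P$ or $R$ is the duality gap

$$
\sum_{i=1}^m\big(F^{(i)}-F^{(i)}_\star-\langle u^{(i)}_\star,y^{(i)}-y_\star\rangle\big)\ \ge\ \sum_{i=1}^m\frac{\|u^{(i)}-u_\star^{(i)}\|^2}{2\beta_i}.
$$

For $m=1$, this gap is the function value suboptimality.

## 5 Main results

### 5.1 Formal series

We replace large $t$ by an infinitely large formal variable $x$. Let $\mathbb K$ be the Hahn field of series $f=\sum_{\alpha\in\mathbb R}f_\alpha x^\alpha$ with real coefficients whose support contains no infinite strictly increasing sequence. Ordered by the sign of the leading coefficient, $\mathbb K$ is real closed.

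We write $\deg f$ for the leading exponent, with $\deg0=-\infty$. The degree of a vector or matrix is the largest degree of its entries. If $\deg f\le0$, we call $f_0$ the *residue* of $f$. Let $\mathbb L\subset\mathbb K$ be the subfield of series with finitely many exponents above each real number. A series, vector or matrix is *finite* if it has finitely many terms. It then defines a real function of $t>0$.

Put $h=\varphi(x)-x\in\mathbb L$, and define the shift and its truncations by

$$
Sf=\sum_{j\ge0}\frac{h^j}{j!}f^{(j)},\qquad S_rf=\sum_{j=0}^r\frac{h^j}{j!}f^{(j)}.
$$

The map $S$ is multiplicative by Leibniz's rule, and $S-\mathrm{Id}$ lowers degrees by at least one. Hence $S$ is an automorphism of $\mathbb K$ and of $\mathbb L$.

**Lemma 1:** Let $f$ be a finite vector. A semialgebraic condition holds for $(x,f,Sf)$ in $\mathbb K$ if and only if it holds for $(t,f(t),f(\varphi(t)))$ for all large $t$. This is also equivalent to its holding for some sequence of $t$ tending to $+\infty$.

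*Proof.* It suffices to consider the sign of one polynomial. Since $\varphi(t)^\alpha=t^\alpha(\varphi(t)/t)^\alpha$, its value is a finite sum $\sum_\alpha t^\alpha g_\alpha(t)$, where the $g_\alpha$ are convergent Puiseux series and the $\alpha$ are distinct modulo $\mathbb Q$. The expansion of this sum is the value of the polynomial in $\mathbb K$. Either all $g_\alpha$ vanish, or the leading term determines the sign for all large $t$. ∎

We also use the real closed differential field $\mathbb T\supset\mathbb K$ of transseries, whose field of constants is $\mathbb R$ [2, Appendix A]. Its monomials may involve exponentials and logarithms. A transseries is *grid-based* if its support lies in a set

$$
\{\mathfrak m_0\mathfrak m_1^{k_1}\cdots\mathfrak m_j^{k_j}:k_1,\dots,k_j\in\mathbb N_0\}
$$

with $\mathfrak m_1,\dots,\mathfrak m_j$ infinitesimal monomials. These series form a subfield $\mathbb T_g$. Both $\mathbb K$ and $\mathbb T_g$ contain all $x^\alpha$ and all initial segments of their elements. We need two published results.

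- **(T1)** The ordered differential field $\mathbb T_g$ is an elementary substructure of $\mathbb T$. Indeed, $\mathbb T_g$ is a Liouville closed $H$-field with the intermediate value property for differential polynomials [13], as is $\mathbb T$, and the theory of such fields is model complete [2], [3, Theorems 2.2 and 2.3].
- **(T2)** The first-order theory of $\mathbb T$ is decidable. It eliminates quantifiers after adding inversion, the dominance relation $\preccurlyeq$ and two definable predicates $\Lambda,\Omega$ [2, Chapter 16], [3, Section 2]. For real constants, $c_1\preccurlyeq c_2$ means that $c_1=0$ or $c_2\ne0$, while $\Lambda(c)$ and $\Omega(c)$ both mean $c\le0$.

For $f\in\mathbb T$, put $\deg f=\inf\{\alpha\in\mathbb R:|f|\le x^\alpha\}$. Asymptotic relations in $\mathbb T$ can be differentiated [3, Section 1]. Hence $\deg f'\le\deg f-1$. Moreover, if $f>0$ and $0<\deg f<\infty$, then $f'>0$ and $\deg f'=\deg f-1$. The operators $S_r$ are defined on $\mathbb T$ by the same formula as above.

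### 5.2 A duality theorem for difference inequalities

Let $\mathcal C(t)\subseteq\mathbb R^\ell\times\mathbb R^\ell$ be a semialgebraic family of closed convex cones. Let $\mathcal C$ be the cone defined by the same formula at $t=x$, over $\mathbb K$ or $\mathbb T$. Put

$$
LV=(V,SV),\qquad L^\dagger X=x\,(X,-SX),
$$

and define $L_{[r]}$ and $L^\dagger_{[r]}$ by using $S_r$ in place of $S$. The following core result is proved in Section 7.

**Theorem 1:** Suppose that

- **(A1)** $(v,w)\in\mathcal C$ implies $(v,0)\in\mathcal C$, and
- **(A2)** $LV^\circ\in\operatorname{int}\mathcal C$ and $L^\dagger X^\circ\in\operatorname{int}\mathcal C^*$ for some $V^\circ,X^\circ\in\mathbb K^\ell$.

Then there is a finite invertible matrix $T$ such that, for each $\eta>0$, there are finite $V$ and $X$ with

$$
LV+x^{-\eta}\,T\,\mathbb B\subseteq\mathcal C,\qquad L^\dagger X+x^{-\eta}\,T^{-\top}\mathbb B\subseteq\mathcal C^*.\tag{4}
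$$

The vector $X$ will bound every solution of $(v_k,v_{k+1})\in\mathcal C(t_k)$, on average, in the coordinates given by $T$. The vector $V$ nearly attains this bound in all directions at once.

**Lemma 2** (Weak duality): Suppose that (A1) holds.

(i) If $V,X\in\mathbb K^\ell$, then $\deg\langle LV,L^\dagger X\rangle\ne0$. This degree is negative if $LV\in\mathcal C$ and $L^\dagger X\in\mathcal C^*$.

(ii) Let $r\ge1$, and let $V,X\in\mathbb T^\ell$ have degree at most $r/2$. If $L_{[r]}V\in\mathcal C$ and $L_{[r]}^\dagger X\in\mathcal C^*$, then $\deg\langle L_{[r]}V,L_{[r]}^\dagger X\rangle\le0$.

*Proof.* Put $g=\langle V,X\rangle$.

(i) The pairing equals $x(g-Sg)$. It is zero if $g$ is constant. Otherwise, its degree is the largest nonzero exponent of $g$. Under the cone conditions, the pairing is nonnegative, and $g\ge0$ by (A1). If $\deg g>0$, then $Sg>g$, a contradiction.

(ii) By Leibniz's rule, the pairing differs from $x(g-S_rg)$ by a term of degree at most $\deg V+\deg X-r\le0$. Again, $g$ and the pairing are nonnegative. If $\deg g>0$, then $x(g-S_rg)$ is negative and has positive degree, a contradiction. Hence $\deg g\le0$, and the claim follows. ∎

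### 5.3 Closed-form Lyapunov inequalities

**Theorem 2** (Main result): Consider a semialgebraic system, and let $e\in\mathcal E$ and $\varepsilon>0$. Then there is a closed form $V$ such that $(V(t),V(\varphi(t)))$ satisfies the $e^\varepsilon$-conditions at all large real $t$, with strict inequality in C1 whenever $z\ne0$. In particular, $(V(t_k))$ is an $e^\varepsilon$-Lyapunov sequence.

Theorem 1 produces real exponents, so we first show how to make them rational. The *relaxed $e$-conditions* are C2, C3 and

$$
\langle w,z_+\rangle\le(1+t^{-2})\langle v,z\rangle-t^sR(t,z)\qquad\text{for each }(z,z_+)\in\Gamma(t).
$$

**Lemma 3:** Let $e\in\mathbb Q^4$. Suppose that $V$ is finite and that $(V,SV)$ satisfies the relaxed $e$-conditions at $t=x$. Then the conclusion of Theorem 2 holds for this $e$ and each $\varepsilon>0$.

*Proof.* The group generated by $1$ and the exponents of $V$ has a basis $1/q,\alpha_1,\dots,\alpha_\rho$. Thus $V(t)=F(t,t^\alpha)$, where $F(t,y)$ is a Laurent polynomial in $t^{1/q},y_1,\dots,y_\rho$. Powers and products of vectors are taken componentwise. Put $\lambda(t)=(\varphi(t)/t)^\alpha$.

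By quantifier elimination, the relaxed conditions for the pair

$$
\big(F(t,y),\ F(\varphi(t),\lambda(t)y)\big)\tag{5}
$$

depend only on the signs of finitely many Laurent polynomials in $y$. Their coefficients are convergent Puiseux series in $t$. Since $1,\alpha_1,\dots,\alpha_\rho$ are independent over $\mathbb Q$, each nonzero one has a single dominant term at $y=t^\alpha$. The same term dominates at $y=c\,t^{\alpha'}$ if $\alpha'$ is close to $\alpha$, uniformly over $c\in[1,2]^\rho$. Hence (5) satisfies the relaxed conditions at these $y$ for all large $t$.

The conditions are convex in the pair, so they survive averaging over $c$. Put

$$
\bar V(t)=\int_{[1,2]^\rho}F(t,c\,t^{\alpha'})\,dc.
$$

Fix $(z,z_+)\in\Gamma(t)$. Let $\pi(c)=\langle F(\varphi(t),c\,\varphi(t)^{\alpha'}),z_+\rangle$ and $\xi=(\varphi(t)/t)^{\alpha-\alpha'}$. The averaged inequality reads

$$
\int\pi(\xi c)\,dc\le(1+t^{-2})\langle\bar V(t),z\rangle-t^sR(t,z).
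$$

The Laurent polynomial $\pi$ has monomials from a fixed finite set. It is nonnegative on $[1,2]^\rho$ by C3 at time $\varphi(t)$. By equivalence of norms, its coefficients are bounded by a constant times $\int\pi=\langle\bar V(\varphi(t)),z_+\rangle$. Since $|\xi-\mathbf 1|=\mathcal O(|\alpha-\alpha'|/t)$, there is a constant $K$, independent of $t$, $z_+$ and $\alpha'$, such that

$$
\big(1-K|\alpha-\alpha'|/t\big)\langle\bar V(\varphi(t)),z_+\rangle\le(1+t^{-2})\langle\bar V(t),z\rangle-t^sR(t,z).
$$

Choose a rational $\gamma\in\,]0,\varepsilon[$, and then a rational $\alpha'$ close to $\alpha$ with $K|\alpha-\alpha'|\le\gamma/2$. The function $\tilde V(t)=t^{-\gamma}\bar V(t)$ is a closed form. For large $t$,

$$
(\varphi(t)/t)^{-\gamma}\le\frac{1-\gamma/(2t)}{1+2t^{-2}},
$$

and therefore

$$
\langle\tilde V(\varphi(t)),z_+\rangle\le\frac{1+t^{-2}}{1+2t^{-2}}\langle\tilde V(t),z\rangle-t^{s-\varepsilon}R(t,z).
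$$

This gives C1, strictly if $z\ne0$. Conditions C2 and C3 for $e^\varepsilon$ follow from those of $\bar V$. ∎

*Proof of Theorem 2.* After weakening $e$ slightly and decreasing $\varepsilon$, we may assume that $e\in\mathbb Q^4$. Choose an integer $M$ with $e\in[-M,M]^4$, and let $(v_k)$ be an $e$-Lyapunov sequence. By C1 and C3,

$$
|z_+|\le t^{2M+1}|z|\qquad\text{for each }(z,z_+)\in\Gamma(t)\tag{6}
$$

holds at $t=t_k$ for all large $k$. Being semialgebraic, it holds for all large $t$.

*Step 1: the cone.* Put $\kappa=M+4$. Let $\mathcal C(t)$ consist of all $((v,\mu),(w,\nu))\in\mathbb R^{N+1}\times\mathbb R^{N+1}$ with

$$
\begin{gathered}
0\le\nu\le\mu,\qquad|v|\le\mu t^a,\qquad|w|\le\mu t^{a+1},\\
\langle v,z\rangle\ge-\mu t^{-\kappa}|z|\quad\text{for each }z\in Z(t),\\
\langle v,z\rangle-\langle w,z_+\rangle\ge-\mu t^{-\kappa}|z|\quad\text{for each }(z,z_+)\in\Gamma(t).
\end{gathered}\tag{7}
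$$

This is a semialgebraic family of closed convex cones that satisfies (A1).

Take $V^\circ=X^\circ=(0,1/x)$. By (6), $LV^\circ$ is interior to $\mathcal C$. The functional $L^\dagger X^\circ$ equals $\mu-x\nu/\varphi(x)$, which is positive on $\mathcal C\setminus\{0\}$. Thus (A2) holds.

Fix a rational $\eta\in\,]0,1/2[$. Theorem 1 provides finite $T$, $(V,\mu)$ and $X$ satisfying (4). By Lemma 1, (4) also holds at all large real $t$. Since $0\le S\mu\le\mu$, the function $\mu(t)$ is bounded at $+\infty$.

*Step 2: comparison with the given sequence.* For large $k$, the vector $\omega_k=((v_k,1),(v_{k+1},1))$ lies in $\mathcal C(t_k)$. Put $g_k=\langle(v_k,1),X(t_k)\rangle$. By (A1) and the second inclusion in (4),

$$
g_k\ge0,\qquad g_k-g_{k+1}\ge t_k^{-1-\eta}\,|T(t_k)^{-1}\omega_k|.
$$

The right-hand side is therefore summable. Since $\sum_k1/t_k$ diverges, $|T(t_k)^{-1}\omega_k|\le t_k^\eta$ for infinitely many $k$. For these $k$, with $t=t_k$, the first inclusion in (4) gives

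$$
L(V,\mu)(t)-t^{-2\eta}\omega_k\in\mathcal C(t).\tag{8}
$$

*Step 3: the inequalities.* For large such $k$, we combine (7) and (8) with C1 and C3 to obtain

$$
\langle V(t),z\rangle\ge t^{-2\eta}\langle v_k,z\rangle-\mu(t)t^{-\kappa}|z|\ge\tfrac12t^{-2\eta}\langle v_k,z\rangle
$$

and

$$
\begin{aligned}
\langle V(t),z\rangle-\langle V(\varphi(t)),z_+\rangle&\ge t^{s-2\eta}R(t,z)-\mu(t)t^{-\kappa}|z|\\
&\ge t^{s-2\eta}R(t,z)-t^{-2}\langle V(t),z\rangle.
\end{aligned}
$$

Moreover, $|V(t)|\le\mu(t)t^a$. Hence $V$ satisfies the relaxed $e^{3\eta}$-conditions at infinitely many $t_k$. By Lemma 1, it satisfies them at $t=x$. Since $\eta$ can be arbitrarily small, Lemma 3 completes the proof. ∎

### 5.4 A complete hierarchy of semidefinite programs

Consider (1) with $t_k=k$ and with $A,B,C,D$ rational in $t$. Let $P$ and $R$ be linear in $z$, with coefficients that are rational in $t$ on the Gram matrix and constant on the function values. Fix $p,s\in\mathbb Q$.

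Call an integer $d\ge\max\{1,|p|,|s|\}$ *admissible* if $d!\,p$ and $d!\,s$ are integers, the data have no poles in $[d,\infty[$, and $|z|,|z_+|\le t^d\operatorname{tr}G$ on the cones (3) for large $t$. All large $d$ are admissible.

The unknowns of the program are the coefficients of closed forms $V$ and $\lambda_{i,j}$ with exponents in $\frac1{d!}\mathbb Z$. The exponents of $V$ lie in $[-d,d]$, and those of the scalar multipliers $\lambda_{i,j}$ lie in $[-3d,d]$. Let $V_+$ be the expansion of $V(t+1)$ with all exponents below $-3d$ removed. Define $W_i$ and $w_i$, which are affine in the unknowns, by

$$
\begin{aligned}
\operatorname{tr}(W_1(t)G)+w_1(t)^\top\chi&=\langle V(t),z\rangle-\langle V_+(t),z_+\rangle-t^sR(t,z),\\
\operatorname{tr}(W_2(t)G)+w_2(t)^\top\chi&=\langle V(t),z\rangle-t^pP(t,z).
\end{aligned}
$$

The program $\mathrm{SDP}_d(p,s)$ requires, for $i=1,2$ and all $t\ge d$, that

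$$
\lambda_{i,j}(t)\ge0,\qquad W_i(t)-\sum_j\lambda_{i,j}(t)M_{i,j}(t)\succeq t^{-d}I,\qquad w_i(t)=\sum_j\lambda_{i,j}(t)a_{i,j}.\tag{9}
$$

To see that this is a finite semidefinite program, clear positive denominators and substitute $t^{1/d!}=d^{1/d!}+\tau^2$. The inequalities become polynomial matrix inequalities in $\tau\in\mathbb R$. A symmetric univariate polynomial matrix is positive semidefinite on $\mathbb R$ exactly when it is a sum of squares of polynomial matrices of at most half its degree [8].

**Theorem 3:** In the setting of this subsection, the following hold.

(i) If $d$ is admissible and $\mathrm{SDP}_d(p,s)$ is feasible, then $(V(k))$ is a $(d+1,2d,p,s)$-Lyapunov sequence.

(ii) If $\dim\mathcal H\ge n+3m$ and $(a,b,p',s')\in\mathcal E$ for some $a,b$ and some $p'>p$, $s'>s$, then $\mathrm{SDP}_d(p,s)$ is feasible for all large $d$.

*Proof.* (i) By (9), each of the two functionals is at least $t^{-d}\operatorname{tr}G$ on its cone. Replacing $V_+(t)$ by $V(t+1)$ changes the first by $o(t^{-2d})\operatorname{tr}G$, so C1 holds for large $t$. The second gives C2 and the lower bound in C3. Finally, $|V(t)|=\mathcal O(t^d)$.

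(ii) The rank restriction in Section 3 is void. Take $V$ from Theorem 2 with $\varepsilon<\min\{p'-p,s'-s\}$, and for now use $V(t+1)$ in place of $V_+(t)$. By (6), a nonzero element of either cone has $z\ne0$. Thus $(W_i,w_i)$ is positive on $\mathcal K_i(t)\setminus\{0\}$ for large $t$, so it is interior to $\mathcal K_i(t)^*$.

The pairs $(Q+\sum_j\lambda_jM_{i,j},\sum_j\lambda_ja_{i,j})$ with $Q\succeq0$ and $\lambda\ge0$ form a convex cone whose dual is $\mathcal K_i(t)$. This cone has the same interior as $\mathcal K_i(t)^*$. It therefore contains $(W_i,w_i)$ minus a small positive multiple of $(I+\sum_jM_{i,j},\sum_ja_{i,j})$. Consequently, $(W_i,w_i)$ has a representation with $Q\succ0$ and $\lambda>0$.

Choose these multipliers semialgebraically in $t$. They and the least eigenvalue of $Q$ are then at least $t^{-c}$ for some $c$ and all large $t$. Now remove the exponents below $-3d$ from the Puiseux expansions of the multipliers and of $V(t+1)$. This preserves the equations in (9), because the $a_{i,j}$ are constant. Since the expansions converge, the removed parts are at most $t^{-2d}$ for all $t\ge d$ once $d$ is large. The inequalities in (9) then hold as well. ∎

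### 5.5 Computing the best rate

Let $Z,\Gamma,P,R$ now depend on a real parameter vector $\theta$, and write $\mathcal E_\theta$ for the corresponding set $\mathcal E$.

**Theorem 4:** Suppose that $\varphi$ and the families $Z,\Gamma,P,R$ are given by semialgebraic formulas with rational coefficients. For each box $U\subset\mathbb R^4$ with rational vertices, the set

$$
\{(\theta,e):e\in\overline{\mathcal E_\theta}\cap U\}
$$

is semialgebraic over $\mathbb Q$, and an algorithm computes a description of it. In particular, for rational $\theta,a,b,s$, the exponent

$$
p_\star=\sup\{p:(a,b,p,s)\in\overline{\mathcal E_\theta}\}
$$

is algebraic and can be computed exactly whenever it is finite.

*Proof.* Choose an integer $M$ with $U\subseteq[1-M,M-1]^4$, and put $\kappa=M+4$ and $r=4M+6$. Let $\Psi(\theta,e)$ be the following statement about $\mathbb T$:

> Condition (6) holds at $t=x$. For each constant $\varepsilon\in\,]0,1[$, there is $v\in\mathbb T^N$ such that $(v,S_rv)$ satisfies the $e^\varepsilon$-conditions at $t=x$, with $x^{-\kappa-1}|z|$ added to the right-hand side of C1.

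We claim that, for $e\in U$, this statement is equivalent to $e\in\overline{\mathcal E_\theta}$.

Suppose that $e\in\overline{\mathcal E_\theta}$. Then (6) holds. Theorem 2 and Lemma 1 give a closed form $v$ such that $(v,Sv)$ satisfies the $e^\varepsilon$-conditions at $x$. Replacing $S$ by $S_r$ changes C1 by at most

$$
x^{M-r}|z_+|\le x^{-\kappa-1}|z|.\tag{10}
$$

Hence $\Psi$ holds.

Conversely, suppose that $\Psi$ holds. Then there are rational vectors $\tilde e\in[-M,M]^4$ arbitrarily close to $e$ for which some $v\in\mathbb T^N$ satisfies the $\tilde e$-conditions with the stated tolerance. Form the cone (7) for $\tilde e$. Fix a rational $\eta\in\,]0,1/2[$, and take $T$, $(V,\mu)$ and $X$ from Theorem 1 with $\eta/2$ in place of $\eta$.

For $r'\ge r$, the estimate (10) also bounds the effect of replacing $S_r$ by $S_{r'}$. Thus $(v,S_{r'}v)$ satisfies C1 with tolerance $x^{-\kappa}|z|$, and $\omega=L_{[r']}(v,1)$ lies in $\mathcal C$. For large $r'$, we also have

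$$
L^\dagger_{[r']}X+x^{-3\eta/4}T^{-\top}\mathbb B\subseteq\mathcal C^*.
$$

Lemma 2(ii) now gives $\deg T^{-1}\omega\le3\eta/4$. Hence (8) holds at $t=x$, with $\omega$ in place of $\omega_k$.

The estimates in Step 3 of the proof of Theorem 2 remain valid. Indeed, (8) contributes the error $(\mu-x^{-2\eta})x^{-\kappa}|z|$ to the decrease inequality, and the tolerance contributes $x^{-2\eta-\kappa}|z|$. Lemma 3 yields $\tilde e^{4\eta}\in\mathcal E_\theta$, which proves the claim.

The statement $\Psi$ can be written as a first-order formula without parameters. Each power $x^\gamma$ with variable exponent is replaced by an existentially quantified $f>0$ with $xf'=\gamma f$. This determines $f$ up to a positive constant factor, which the quantifier over $\varepsilon$ absorbs. The element $x$ is replaced by an existentially quantified element with derivative $1$. Such an element equals $x+c$, and composition with $x+c$ is an automorphism of $\mathbb T$ that fixes $\mathbb R$.

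By (T2), we can find an equivalent quantifier-free formula by enumerating candidates and deciding equivalence. On real constants $(\theta,e)$, it reduces to a Boolean combination of polynomial inequalities over $\mathbb Q$. To compute a finite $p_\star$, enlarge the box until the admissible values of $p$ have an upper endpoint in its interior. ∎

## 6 Examples

### 6.1 Fractional powers are necessary

Let $\mathcal H\neq\{0\}$, $1<\beta<\infty$ and $0<\theta<1/2$. Consider the gradient method

$$
y_{k+1}=y_k-\frac\theta k\nabla f(y_k),\qquad f\in\mathcal F_{1,\beta},
$$

with $P=\|y-y_\star\|^2$ and $R=0$. For large $k$, each step contracts distances by the factor $1-\theta/k$. Hence $k^p\|y-y_\star\|^2$ satisfies C1 and C2 for each $p<2\theta$, and Proposition 1 applies with $\tilde A_k=1$.

In contrast, coefficients that are rational functions of $k$ certify no positive exponent. On $f=\frac12\|\cdot\|^2$, such a Lyapunov function equals $g(k)\|y\|^2$ with $g$ rational. If $p>0$, then C2 forces $\deg g\ge1$. But C1 gives $g(k+1)(1-\theta/k)^2\le g(k)$, which forces $\deg g\le2\theta<1$.

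### 6.2 The loss in Theorem 2 is necessary

Let $t_k=k$, $Z(t)=\mathbb R_+^2$, $P=z_1$ and $R=0$. On $\mathbb R_{++}^2$, define the increasing, concave and positively homogeneous functions

$$
g_1(v)=\Big(\frac1{v_1}+\frac1{tv_2}\Big)^{-1},\qquad g_2(v)=\Big(\sqrt{v_2}+\frac{\sqrt{v_1}}t\Big)^2.
$$

Let $\Gamma(t)$ consist of the pairs $(\nabla g_1(v),(1,0))$ and $(\nabla g_2(v),(0,1))$ with $v\in\mathbb R^2_{++}$. For a positive sequence, C1 says exactly that $v_{k+1,i}\le g_i(v_k)$ for $i=1,2$, with $t=k$. The sequence

$$
v_{k,1}=\Big(1-\sum_{j\ge k}\frac1{j\log^2j}\Big)^{-1},\qquad v_{k,2}=\log^2k
$$

therefore shows that $(1,0,0,0)\in\mathcal E$.

In every Lyapunov sequence, $v_{k,1}$ is eventually nonincreasing, so $\sqrt{v_{k,2}}=\mathcal O(\log k)$. If $v_{k,2}$ is semialgebraic in $k$, it must then be bounded. The first inequality now forces $v_{k,1}\to0$, which contradicts C2 with $p=0$. Thus no semialgebraic sequence attains $p=0$.

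This example is a semialgebraic system. We do not claim that it arises from an algorithm of the form (1).

## 7 Proof of Theorem 1

For an invertible matrix $T$ over $\mathbb K$, put

$$
\mathcal C_1=T^{-1}\mathcal C,\qquad L_1=T^{-1}L,\qquad\mathcal C_2=T^\top\mathcal C^*,\qquad L_2=T^\top L^\dagger.
$$

The cones $\mathcal C_1$ and $\mathcal C_2$ are dual to each other, and $\langle L_1V,L_2X\rangle=\langle LV,L^\dagger X\rangle$. For $i=1,2$, consider the following properties of $T$.

- **(I$_i$)** For each $\eta>0$, there is $U\in\mathbb K^\ell$ with $L_iU+x^{-\eta}\mathbb B\subseteq\mathcal C_i$.
- **(B$_i$)** If $U\in\mathbb K^\ell$ and both vectors $L_iU\pm Y$ lie in $\mathcal C_i$, then $\deg Y\le0$.

Taking $Y=L_iU$ in (B$_i$) shows that $L_iU\in\mathcal C_i$ implies $\deg L_iU\le0$. All four properties are preserved if $T$ is replaced by $TG$, where $G$ and $G^{-1}$ have degree at most zero.

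We will use the following observation. For a convex cone $\mathcal D$ and a scalar $c>0$,

$$
Q+c\,\mathbb B\subseteq\mathcal D^*\ \text{ and }\ W\pm Y\in\mathcal D\quad\Longrightarrow\quad\langle Q,W\rangle\ge c\,|Y|.\tag{11}
$$

This follows by adding the inequalities $\langle Q,W\pm Y\rangle\ge c\,|W\pm Y|$.

### 7.1 Choice of coordinates

**Lemma 4:** Some invertible $T$ over $\mathbb K$ satisfies (I$_1$) and (B$_1$).

*Proof.* For $Y\in\mathbb K^{2\ell}$, define

$$
\operatorname{ord}Y=\inf\{\alpha\in\mathbb R:LV\pm x^{-\alpha}Y\in\mathcal C\text{ for some }V\in\mathbb K^\ell\}.
$$

By (A2), there is $c$ such that the balls of radius $x^{-c}$ around $LV^\circ$ and $L^\dagger X^\circ$ lie in $\mathcal C$ and $\mathcal C^*$, respectively. The first inclusion gives $\operatorname{ord}Y\le\deg Y+c$. The second, together with (11) and Lemma 2(i), gives $\operatorname{ord}Y\ge\deg Y-c$. Since $\mathcal C$ is a convex cone over $\mathbb K$ and $L$ is additive,

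$$
\operatorname{ord}(\lambda Y)=\deg\lambda+\operatorname{ord}Y,\qquad\operatorname{ord}(Y+\tilde Y)\le\max\{\operatorname{ord}Y,\operatorname{ord}\tilde Y\}.
$$

Thus $\exp(\operatorname{ord})$ is a non-Archimedean norm.

The Hahn field $\mathbb K$ is spherically complete. Every finite-dimensional normed space over such a field has an orthogonal basis [7, Section 2.4.4], meaning that the norm of each linear combination is the largest norm of its terms. Scale the basis vectors by powers of $x$ to have order zero, and take them as the columns of $T$. Then $\operatorname{ord}Y=\deg T^{-1}Y$, which gives (B$_1$).

For each standard basis vector $\mathbf e_j$, there is $V_j$ with $L_1V_j\pm x^{-\eta}\mathbf e_j\in\mathcal C_1$. The sum of the $V_j$ satisfies (I$_1$). ∎

### 7.2 Leading coefficients

In the next two lemmas, $\mathbb F$ is either $\mathbb K$ or $\mathbb L$, and $T$ has entries in $\mathbb F$.

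**Lemma 5:** There are $\delta>0$ and, for all but finitely many $\gamma\in\mathbb R$, subspaces $\mathcal L_1(\gamma),\mathcal L_2(\gamma)\subseteq\mathbb R^{2\ell}$ with the following properties.

(i) For each $y\in\mathcal L_i(\gamma)$, there is $U\in\mathbb F^\ell$ with $\deg(x^{-\gamma}L_iU-y)\le-\delta$.

(ii) $\mathcal L_2(-\gamma)=\mathcal L_1(\gamma)^\perp$.

*Proof.* In the skew polynomial ring $\mathbb F[S]$, put $\Delta=x(S-1)$. The elements of degree at most $r$ in $S$ form a right $\mathbb F$-vector space $\mathcal D_r$ with basis $1,\Delta,\dots,\Delta^r$.

The operator $L_i$ is an invertible matrix times $L$. Hence $W\mapsto L_iW$ is an injective right-linear map from $\mathcal D_{\ell-1}^\ell$ to $\mathcal D_\ell^{2\ell}$, and its image has dimension $\ell^2$. Write the elements of the image as $\sum_{j=0}^\ell\Delta^jc_j$ with $c_j\in\mathbb F^{2\ell}$.

Gaussian elimination with pivots of maximal degree gives a basis of the image whose coefficients have degree at most zero and whose residues are linearly independent over $\mathbb R$. Write $\bar c_j$ for the residue of $c_j$. We obtain $\ell^2$ independent polynomial vectors $\sum_j\bar c_j\zeta^j\in\mathbb R[\zeta]^{2\ell}$ of degree at most $\ell$.

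These vectors have rank at least $\ell$ over $\mathbb R(\zeta)$. Otherwise, the projection onto some $\ell-1$ coordinates would be injective on their span, which would give $\ell^2\le(\ell-1)(\ell+1)$. Select $\ell$ of them that are independent over $\mathbb R(\zeta)$, and let $\mathcal L_i(\gamma)$ be the span of their values at $\zeta=\gamma$. This space has dimension $\ell$ for all but finitely many $\gamma$.

Choose $\delta\in\,]0,1]$ such that $h-1$ and all the differences $c_j-\bar c_j$ have degree at most $-\delta$. The operator $\Delta$ does not increase degrees, and $\deg(\Delta x^\gamma-\gamma x^\gamma)\le\gamma-\delta$. Therefore

$$
\deg\Big(x^{-\gamma}\sum_j\Delta^j(c_jx^\gamma)-\sum_j\bar c_j\gamma^j\Big)\le-\delta.
$$

Applying the selected operators $W$ to $x^\gamma$ and taking real linear combinations proves (i).

Finally, let $y_1\in\mathcal L_1(\gamma)$ and $y_2\in\mathcal L_2(-\gamma)$, with $U_1,U_2$ as in (i). Then $\langle L_1U_1,L_2U_2\rangle$ equals $\langle y_1,y_2\rangle$ plus a term of negative degree. Lemma 2(i) forces $\langle y_1,y_2\rangle=0$. Counting dimensions gives (ii). ∎

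**Lemma 6:** Let $\{i,j\}=\{1,2\}$. If (I$_i$) and (B$_i$) hold, then so do (B$_j$) and (I$_j$). Moreover, the vector in (I$_j$) can be chosen in $\mathbb F^\ell$.

*Proof.* Property (B$_j$) follows from (I$_i$), (11) and Lemma 2(i). To prove (I$_j$), define

$$
\mathcal N=\{y\in\mathbb R^{2\ell}:\deg\operatorname{dist}(y,\mathcal C_i)<0\}.
$$

The distance is attained, sublinear and $1$-Lipschitz, by transfer from $\mathbb R$. Hence $\mathcal N$ is a closed convex cone.

*Step 1: a uniform gap.* The graph of the distance is described by finitely many polynomials over $\mathbb K$. For each $y$, the distance is a root of one of them, say $\sum_rc_r(y)\zeta^r$, that is not identically zero in $\zeta$. If the distance is nonzero, two nonzero terms of this equation have the same degree. The degree of the distance is then

$$
\frac{\deg c_r(y)-\deg c_{r'}(y)}{r'-r}\qquad\text{for some }r\ne r'.
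$$

For real $y$, all $c_r(y)$ lie in a fixed finite-dimensional real subspace of $\mathbb K$, on which the degree takes finitely many values. After decreasing $\delta$, each $y\in\mathcal N$ therefore differs from an element of $\mathcal C_i$ by a vector of degree at most $-\delta$.

Take $U_0$ from (I$_i$) with $\eta=\delta/4$. Its margin absorbs each error of degree at most $-\delta/2$, so

$$
L_iU_0+x^\gamma(y+E)\in\mathcal C_i\qquad\text{whenever }y\in\mathcal N,\ \gamma\le\delta/2,\ \deg E\le-\delta.\tag{12}
$$

*Step 2: separation.* If $\pm y\in\mathcal N$, then (12) gives $L_iU_0\pm x^{\delta/2}y\in\mathcal C_i$, and (B$_i$) gives $y=0$. Thus $\mathcal N$ is pointed.

Let $\gamma\in\,]0,\delta/2[$ be such that Lemma 5 applies to $\pm\gamma$. Suppose that $y\in\mathcal L_i(\gamma)\cap\mathcal N$, and take $U$ from Lemma 5(i). By (12), $L_i(U_0+U)\in\mathcal C_i$. By (B$_i$), both $L_i(U_0+U)$ and $L_iU_0$ have degree at most zero. Hence $\deg L_iU\le0$, which forces $y=0$.

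The subspace $\mathcal L_i(\gamma)$ thus meets the pointed closed cone $\mathcal N$ only at zero. By separation, there is $\tilde y\in\mathcal L_i(\gamma)^\perp=\mathcal L_j(-\gamma)$ with $\langle\tilde y,y\rangle\ge2|y|$ for each $y\in\mathcal N$.

*Step 3: lifting.* Take $\tilde U\in\mathbb F^\ell$ with $\deg(x^\gamma L_j\tilde U-\tilde y)<0$. The residue of each unit vector $Y\in\mathcal C_i$ is a unit vector in $\mathcal N$, so $\langle L_j\tilde U,Y\rangle\ge x^{-\gamma}$. This means that

$$
L_j\tilde U+x^{-\gamma}\mathbb B\subseteq\mathcal C_i^*=\mathcal C_j.
$$

Since $\gamma$ can be arbitrarily small, (I$_j$) follows. ∎

### 7.3 Finitely many terms

By Lemmas 4 and 6, some $T$ has all four properties. Its exponents could accumulate at a finite value, in which case truncation would not make it finite. We exclude this by showing that $T$ is essentially unique and has a first-order characterization.

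**Lemma 7:** If $T$ has all four properties, then there is a finite invertible matrix $H$ such that $T^{-1}H$ and $H^{-1}T$ have degree at most zero.

*Proof. Step 1: a grid-based matrix.* Choose a positive integer $c>\max\{\deg T,\deg T^{-1}\}$, and put $r=2c+2$. For a matrix $G$ over $\mathbb T$, let $\Phi(G)$ be the following statement:

> The matrix $G$ is invertible and $|G|,|G^{-1}|\le x^c$. For each constant $\eta\in\,]0,1[$ and each $f>0$ with $xf'=-\eta f$, there are $V,X$ with $|V|,|X|\le x^c$ such that $L_{[r]}V+fG\,\mathbb B\subseteq\mathcal C$ and $L^\dagger_{[r]}X+fG^{-\top}\mathbb B\subseteq\mathcal C^*$.

This is a first-order formula with parameters in $\mathbb T_g$.

The matrix $T$ satisfies $\Phi$. Indeed, $f$ is a constant multiple of $x^{-\eta}$. Take $V$ and $X$ from (I$_1$) and (I$_2$) with $\eta/2$. By (B$_1$) and (B$_2$), their degrees are less than $c$. Replacing $S$ by $S_r$ changes $L_1V$ and $L_2X$ by terms of degree at most $2c-r=-2$, which the margins absorb. The inclusions pass from $\mathbb K$ to $\mathbb T$ by transfer.

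By (T1), some matrix $\tilde T$ over $\mathbb T_g$ also satisfies $\Phi$ in $\mathbb T$.

*Step 2: uniqueness.* Take $V$ from $\Phi(T)$ and $X$ from $\Phi(\tilde T)$, with $f=x^{-\eta}$. For unit vectors $u$ and $\tilde u$,

$$
\big\langle L_{[r]}V\pm x^{-\eta}Tu,\ L_{[r]}^\dagger X\mp x^{-\eta}\tilde T^{-\top}\tilde u\big\rangle\ge0.
$$

Adding the two inequalities gives

$$
x^{-2\eta}\langle\tilde T^{-1}Tu,\tilde u\rangle\le\langle L_{[r]}V,L_{[r]}^\dagger X\rangle.
$$

By Lemma 2(ii), $\deg\tilde T^{-1}T\le2\eta$ for each $\eta\in\,]0,1[$. The same holds with $T$ and $\tilde T$ exchanged. Hence the columns of $T$ and of $\tilde T$ generate the same module over the valuation ring

$$
\mathcal R=\{f\in\mathbb T:\deg f\le0\}.
$$

*Step 3: a normal form.* Call a matrix $H$ *reduced* if it is lower triangular, its diagonal entries are powers $x^{\alpha_i}$, and all monomials of $[H]_{i,j}$ have degree greater than $\alpha_i$ when $i>j$.

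Column operations over $\mathcal R$ bring each of $T$ and $\tilde T$ to reduced form, as follows. First triangularize, using pivots of largest absolute value. The diagonal entries have finite degree, since the matrix and its inverse have degree at most $c$. Multiplication by units of $\mathcal R$ turns them into powers of $x$. Then, for each $j$ and increasing $i>j$, subtract a multiple of column $i$ from column $j$ to remove the monomials of degree at most $\alpha_i$ from entry $(i,j)$. These operations stay within $\mathbb K$ for $T$ and within $\mathbb T_g$ for $\tilde T$.

A module has at most one reduced basis. To see this, let $H$ and $HG$ be reduced, with $G$ invertible over $\mathcal R$. Then $G$ is lower triangular with diagonal entries equal to $1$. If $[G]_{i,j}$ were the first nonzero entry below the diagonal in column $j$, then

$$
[HG]_{i,j}-[H]_{i,j}=x^{\alpha_i}[G]_{i,j}.
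$$

The right-hand side is nonzero and has degree at most $\alpha_i$. All monomials on the left have degree greater than $\alpha_i$, a contradiction.

Thus $T$ and $\tilde T$ have the same reduced form $H$, and its entries lie in $\mathbb K\cap\mathbb T_g$.

*Step 4: finiteness.* The support of an entry of $H$ consists of real powers of $x$ with exponents bounded below. It also lies in a grid $\{\mathfrak m_0\mathfrak m_1^{k_1}\cdots\mathfrak m_j^{k_j}\}$.

Suppose that this support is infinite. By Dickson's lemma, it contains a sequence of distinct monomials whose vectors $(k_1,\dots,k_j)$ are componentwise nondecreasing. Each quotient of consecutive monomials is a product of the infinitesimal generators and has finite nonzero degree. That degree is at most the largest finite negative degree of a generator. The exponents therefore tend to $-\infty$, a contradiction. ∎

*Proof of Theorem 1.* Lemmas 4, 6 and 7 provide a finite matrix $T$ with all four properties. Apply Lemma 6 in both directions with $\mathbb F=\mathbb L$. This gives $V,X\in\mathbb L^\ell$ that satisfy (4) with $\eta/2$ in place of $\eta$. Removing their terms of sufficiently low degree leaves finite vectors that satisfy (4). ∎

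## 8 Conclusions

For semialgebraic systems, arbitrary Lyapunov sequences with the polynomial bounds in C3 certify no better exponents than closed forms do, up to an arbitrarily small loss. For rational first-order methods in large dimension, the closed forms are found by finite semidefinite programs. For data over $\mathbb Q$, the closure of the set of certifiable exponents can be computed exactly on each bounded box.

The results concern exponents and all sufficiently large $k$. They do not optimize constants or decide whether the best exponent is attained. We also give no bound on the level $d$ needed in Theorem 3, and the algorithm of Theorem 4 relies on a general decision procedure with no claim of efficiency. Bounding $d$, and determining whether logarithmic factors suffice to remove the loss in Theorem 2, remain open.
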